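\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}

\newcommand{\Id}{\mathbf{I}}
\newcommand{\lmat}{\boldsymbol{\Lambda}}
\newcommand{\lvec}{\boldsymbol{\lambda}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\tmat}{\hat{\mathbf{T}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}

\title{A tangent line proof that Lookahead outpaces SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two-phase optimizers were designed to save communication, yet they can help even on a single worker. Agarwala recently proved a version of this statement for high-dimensional linear regression: for even cycle lengths, Lookahead (LA) with an outer learning rate above $1$ can converge faster than optimally tuned SGD. We give a simpler proof, based on the observation that the optimality of the SGD baseline is irrelevant. If the product of the two learning rates is held fixed, the first-order gain is a weighted sum of gaps between a power function and its tangent line, so its sign can be read off term by term. The argument needs no stationarity condition and no eigenvalue perturbation theory. It also gives more: LA improves on SGD at every stable learning rate, whether or not the top eigenvalue of the SGD dynamics is simple.
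\end{abstract}

\section{Introduction}

As training runs spread over more hardware, exchanging gradients at every step becomes expensive. Two-phase optimizers such as DiLoCo \citep{douillard2023} respond by running an \emph{inner optimizer} for many steps and handing the net displacement to an \emph{outer optimizer}. Experiments show that this structure can pay off even when there is one worker and nothing to communicate \citep{charles2025,kallusky2025}. The smallest example is Lookahead (LA) \citep{zhang2019}, whose outer step just rescales the displacement.

Several recent works examine what the outer step contributes. Worst-case analyses support outer learning rates above $1$, both for local SGD \citep{khaled2025} and for gradient descent on convex functions \citep{liu2026}. Quadratic models have been used to study restarts \citep{topollai2026} and mean-square stability \citep{sharma2026} of outer momentum. Our starting point is the main theorem of \citet[Theorem 1]{agarwala2026}, which compares exact asymptotic rates in high-dimensional linear regression and finds that LA can beat SGD at its best learning rate.

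The proof in \citep{agarwala2026}, the only one we know of, perturbs a simple eigenvalue in each of the two learning rates. It derives a moment identity from the optimality of the SGD learning rate and feeds that identity into Jensen's inequality. We keep three of its ideas: holding the product of the learning rates fixed, testing on the slowest mode of SGD, and using the convexity of an even power. Our contribution is to see that \emph{the optimality argument can be removed altogether}. Specifically:
\begin{itemize}
\item A single identity, valid at any learning rate, writes the first-order gain of LA as a sum of non-negative terms.
\item This gives a self-contained proof that LA improves on SGD at every stable learning rate, with no simplicity assumption on the top eigenvalue.
\item The one condition left on the nonzero spectrum, that it is not isotropic, is necessary for beating tuned SGD.
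\end{itemize}

\section{Basics of the high-dimensional model}

We work in the model of \citep{lee2022,agarwala2024}, as used in \citep{agarwala2026}. A linear predictor with Jacobian $\J$ is fit to $D$ targets under the squared loss, by SGD with learning rate $\eta$ and batch size $B\le D$. Let $\z_t$ be the residuals, and let $\lambda_1,\dots,\lambda_n>0$ be the nonzero eigenvalues of the kernel $\J\J^\top/D$. We write
\begin{equation}
\lmat\equiv\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lvec\equiv\lmat\mathbf{1},\qquad \gamma\equiv B^{-1}-D^{-1}\ge0 .
\end{equation}
The state of the model is the vector $\pvec_t$ whose $i$th entry is the second moment of $\z_t$ along the $i$th eigenvector, divided by $\lambda_i$. In the high-dimensional limit, a step of SGD multiplies the mean residual (in the eigenbasis) by $\G(\eta)$ and multiplies $\pvec_t$ by $\T_1(\eta)$, where
\begin{equation}
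\G(\eta)\equiv\Id-\eta\lmat,\qquad \T_1(\eta)\equiv\G(\eta)^2+\gamma\eta^2\lvec\lvec^\top .
\label{eq:sgd}
\end{equation}
Null modes of the kernel are never trained. Their entries of $\pvec_t$ are zero by definition in \citep{agarwala2026}, and we omit them.

The asymptotic contraction per step is the spectral radius $\rho(\T_1(\eta))$. We call $\eta>0$ \emph{stable} if this is less than $1$, and we denote a minimizer by $\eta^*$. Small learning rates are stable because $\T_1(\eta)=\Id-2\eta\lmat+O(\eta^2)$. Hence $\eta^*$ is stable, and this is all we will use about it.

\section{Stochastic dynamics of LA}

A cycle of LA runs $S$ steps of SGD from $\z_t$ to a point $\tilde\z$, and then sets $\z_{t+S}=(1-\nu)\z_t+\nu\tilde\z$, where $\nu$ is the outer learning rate. Squaring this update mode by mode and taking expectations gives $\pvec_{t+S}=\tmat(\nu,\eta)\pvec_t$, with
\begin{align}
\tmat(\nu,\eta)&\equiv(1-\nu)^2\Id+2\nu(1-\nu)\G(\eta)^S+\nu^2\T_1(\eta)^S \label{eq:la}\\
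&=\big[(1-\nu)\Id+\nu\G(\eta)^S\big]^2+\nu^2\big[\T_1(\eta)^S-\G(\eta)^{2S}\big]. \label{eq:la_split}
\end{align}
Equation \ref{eq:la_split} is the one-worker transition matrix of \citep{agarwala2026}, and all results below are statements about this matrix. At $\nu=1$ it is $\T_1(\eta)^S$, which describes SGD with the same number of gradient evaluations.

Both terms of Equation \ref{eq:la_split} are symmetric with non-negative entries. The first is the square of a diagonal matrix, and the second expands into products of the two summands of $\T_1$. Therefore
\begin{equation}
\rho(\tmat)=\max_{\|\x\|=1}\x^\top\tmat\x ,
\label{eq:rayleigh}
\end{equation}
since $|\x^\top\tmat\x|\le|\x|^\top\tmat|\x|$, with $|\x|$ taken entrywise.

\subsection{Lookahead improves on every stable SGD}

Given a run of SGD, what happens if we divide its learning rate by $\nu$ and restore the factor in the outer step? For $\nu$ slightly above $1$, convergence gets faster:

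\begin{restatable}{theorem}{faster}
\label{thm:faster}
Let $S\ge2$ be even, let $\gamma\ge0$, and let $\lmat$ be a positive diagonal matrix that is not a multiple of $\Id$. For every stable learning rate $\eta$ there is a $\nu_0>1$ such that
\begin{equation*}
\rho\big(\tmat(\nu,\eta/\nu)\big)<\rho\big(\T_1(\eta)\big)^S\qquad\text{for all }1<\nu<\nu_0 .
\end{equation*}
In particular, taking $\eta=\eta^*$, LA with some $\nu>1$ converges strictly faster than optimally tuned SGD with the same spectrum and batch size.
\end{restatable}

The last sentence is Theorem 1 of \citep{agarwala2026}, without its assumption that the top eigenvalue of $\T_1(\eta^*)$ is simple. Appendix \ref{app:faster} contains the complete proof, which rests on one application of the product rule. If $\uvec$ is a unit eigenvector of $\T_1(\eta)$ with eigenvalue $r$, and $g_i\equiv1-\eta\lambda_i$, then
\begin{equation}
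\frac{d}{d\nu}\bigg|_{\nu=1}\uvec^\top\tmat(\nu,\eta/\nu)\,\uvec=-2\sum_i u_i^2\Big[g_i^S-r^S-Sr^{S-1}(g_i-r)\Big].
\label{eq:key}
\end{equation}
Each bracket is the height of the convex curve $g\mapsto g^S$ above its tangent line at $r$.

This also explains where the saving comes from. The part $g_i^S-r^S$ is produced by raising the outer learning rate, and the linear part by lowering the inner one. The earlier proof discards the linear part, whose weighted sum vanishes at $\eta^*$. What remains has no termwise sign, so a second computation with the top eigenvalue is needed to establish $r=\sum_i u_i^2g_i$ before Jensen's inequality applies. Keeping the linear part makes that computation unnecessary, and with it the need to differentiate any eigenvalue.

\subsection{The role of the spectrum}

The theorem in \citep{agarwala2026} asks for $\lmat$ to be ``non-degenerate''. Theorem \ref{thm:faster} allows repeated eigenvalues and requires only that two of the positive ones differ. No weaker reading of the hypothesis is possible. Retaining a null mode would give $\tmat$ the eigenvalue $1$ for all $(\nu,\eta)$, while SGD with small $\eta$ would already attain spectral radius $1$. The remaining case is isotropic data, where there is also nothing to gain (Appendix \ref{app:isotropic}):

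\begin{restatable}{proposition}{isotropic}
\label{prop:isotropic}
If $\lmat=\lambda\Id$ with $\lambda>0$, then $\rho(\tmat(\nu,\eta))\ge\rho(\T_1(\eta^*))^S$ for all $\nu$, $\eta$ and $S\ge1$.
\end{restatable}

This proposition only shows that the hypothesis is sharp. The proof of Theorem \ref{thm:faster} does not use it.

\section{Discussion}

In this model the advantage of LA is not a special feature of the tuned learning rate. For even $S$ and anisotropic data, any convergent run of SGD can be improved by moving a little of its learning rate into the outer step. Equation \ref{eq:key} identifies the source of the gain as the spread of the mean contraction factors $g_i$ around the second-moment rate $r$. For $S=2$ the first-order gain is simply $2\sum_i u_i^2(g_i-r)^2$.

Like the original theorem, ours is local in $\nu$ and asymptotic in time, and it concerns the high-dimensional recurrence for a fixed kernel. It does not locate the best outer learning rate, and $\nu_0$ depends on the problem. It would be interesting to know whether a similar identity holds when the outer optimizer has momentum.

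\appendix

\section{Convergence rates of LA and SGD}

\subsection{Proof by the tangent line}
\label{app:faster}

\faster*

\begin{proof}
Write $\G=\G(\eta)=\operatorname{diag}(g_i)$, $\T=\T_1(\eta)$, $r=\rho(\T)$ and $\M(\nu)=\tmat(\nu,\eta/\nu)$, so that $\M(1)=\T^S$. Since $\T\succeq\G^2\ne0$ and $\eta$ is stable, the eigenvalues of $\T$ lie in $[0,r]$ and $0<r<1$.

Suppose the claim fails. By Equation \ref{eq:rayleigh} and compactness of the sphere, there are $\nu_k\downarrow1$ and unit vectors $\x_k\to\uvec$ with
\begin{equation}
\x_k^\top\M(\nu_k)\x_k\ \ge\ r^S\ \ge\ \x_k^\top\M(1)\x_k .
\end{equation}
Both ends tend to $\uvec^\top\T^S\uvec$, so this number is $r^S$ and $\T\uvec=r\uvec$. Dividing the difference of the two ends by $\nu_k-1$ and taking the limit gives $\uvec^\top\M'(1)\uvec\ge0$.

With $\K=\lmat^2+\gamma\lvec\lvec^\top$ we have $\T_1(\eta/\nu)=\Id-2\eta\lmat/\nu+\eta^2\K/\nu^2$, whose derivative at $\nu=1$ is $2\eta\lmat-2\eta^2\K=2(\G-\T)$. The product rule in Equation \ref{eq:la} therefore gives
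\begin{equation}
\M'(1)=-2\G^S+2\T^S+2\sum_{j=0}^{S-1}\T^j(\G-\T)\T^{S-1-j}.
\end{equation}
Using $\T\uvec=r\uvec$ and the symmetry of $\T$, we obtain
\begin{equation}
0\le\uvec^\top\M'(1)\uvec=-2\sum_i u_i^2\Big[g_i^S-r^S-Sr^{S-1}(g_i-r)\Big].
\end{equation}

For even $S$ the function $g\mapsto g^S$ is strictly convex on $\mathbb{R}$, so each bracket is positive unless $g_i=r$, where it is zero. Hence $\G\uvec=r\uvec$, and Equation \ref{eq:sgd} gives
\begin{equation}
r(1-r)\uvec=(\T-\G^2)\uvec=\gamma\eta^2(\lvec^\top\uvec)\lvec .
\end{equation}
The left side is nonzero, so $\uvec$ is a nonzero multiple of $\lvec$ and has no zero entry. Then $\G\uvec=r\uvec$ forces $\G=r\Id$, which makes $\lmat$ a multiple of $\Id$. This is a contradiction.
\end{proof}

The passage to the limit is the usual device for bounding the derivative of a maximum, as in \citet{danskin1966}, and the tangent line bound is Bernoulli's inequality. The last step verifies that the slowest mode cannot sit inside the eigenspace $\{\G\x=r\x\}$. The strict form of Jensen's inequality in \citep{agarwala2026} needs this fact as well, though it is left implicit there.

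\subsection{LA cannot beat tuned SGD on isotropic data}
\label{app:isotropic}

\isotropic*

\begin{proof}
Put $g=1-\eta\lambda$. The top eigenvalue of $\T_1(\eta)$ is $\tau=g^2+\gamma n(1-g)^2$, with eigenvector $\mathbf{1}$. Let $r_*=\gamma n/(1+\gamma n)$ and define $x$ by $g=r_*+(1-r_*)x$. Substitution gives $\tau=r_*+(1-r_*)x^2$. The minimum is attained at $x=0$, that is at $\eta=(1-r_*)/\lambda$, so $\rho(\T_1(\eta^*))=r_*$.

Let $Y$ be a product of $S$ independent random variables, each equal to $1$ with probability $r_*$ and to $x$ otherwise. Then $\mathbb{E}Y=g^S$ and $\mathbb{E}Y^2=\tau^S$. By Equation \ref{eq:la}, $\mathbf{1}$ is an eigenvector of $\tmat(\nu,\eta)$ with eigenvalue
\begin{equation*}
\mathbb{E}\big[(1-\nu+\nu Y)^2\big]\ \ge\ \mathbb{P}(Y=1)\ \ge\ r_*^S . \qedhere
\end{equation*}
\end{proof}

\end{document}
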